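\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Jac}{\mathcal{J}}
\newcommand{\Ram}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Circ}{circ}
\DeclareMathOperator{\gap}{gap}

\title{\textbf{\Large Optimal complex Hadamard matrices exist\\ in all large even orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In \textit{Compressed sensing with combinatorial designs: theory and simulations}, Bryant, Colbourn, Horsley and \'O Cath\'ain asked for complex Hadamard matrices which obey as strong an uncertainty principle as the Fourier matrices of prime order. We prove that every sufficiently large even integer $n$ is the order of a complex Hadamard matrix $H$ with no vanishing minor. Equivalently, $|\supp x|+|\supp Hx|\geq n+1$ for all $x\neq 0$. This answers a question of \'O Cath\'ain and Wanless, and settles a question of De Bi\`evre on mutually unbiased bases in these dimensions. It also gives design-based compressed sensing matrices of the largest possible spark.
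\end{abstract}

\section{Overview}

A non-zero vector $x$ and its image under a complex Hadamard matrix $H$ of order $n$ cannot both be sparse: $|\supp x|\,|\supp Hx|\geq n$ \cite{DS,OW}. So the two supports have total size at least $2\sqrt n$, and Fourier matrices of square order attain this bound. Fourier matrices of prime order behave quite differently. By a theorem of Chebotar\"ev none of their minors vanishes, and Tao \cite{Tao} deduced that
\begin{equation}\label{UP}
|\supp x|+|\supp Hx|\geq n+1\qquad\text{for all }x\neq0.
\end{equation}
No matrix satisfies a stronger inequality, and no Fourier matrix of composite order satisfies this one.

Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{BCHO} studied compressed sensing matrices built from a block design and Hadamard matrices, and found that the spark depends on which Hadamard matrices are used. They called a Hadamard matrix \emph{optimal} if every non-trivial combination of $k$ of its rows has at most $k$ zeros, and raised the existence problem. \'O Cath\'ain and Wanless \cite[Question 4]{OW} asked whether there is any optimal family besides the Fourier matrices of prime order. The problem arose again in quantum information, where a Hadamard matrix satisfying \eqref{UP} describes two bases that are both mutually unbiased and \emph{completely incompatible}. De Bi\`evre \cite{DB1,DB2} showed that there is no such pair in dimension $4$, constructed approximately unbiased examples in every dimension, and asked in which dimensions exact ones exist. We know of no earlier infinite family of composite orders. We prove the following.

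\begin{enumerate}
\item For every sufficiently large even $n$ there is a complex Hadamard matrix of order $n$ satisfying \eqref{UP}. This is Theorem \ref{main}. It covers, in particular, all large powers of two.

\item The matrices consist of circulant blocks, and are the unimodular points of a complex variety $\X$. In Sections \ref{realSec} and \ref{irrSec} we show that $\X$ is irreducible and that these points are Zariski dense in it. Each minor may therefore be tested at its own point of $\X$, unimodular or not. In Section \ref{minorSec} we find such a point near infinity, using results on circulants from Section \ref{circSec}.

\item In Section \ref{sparkSec} we show that the upper bound on the spark in \cite{BCHO} is attained for every design whose replication numbers are large and are each even or prime.
\end{enumerate}

We have not computed the threshold in Theorem \ref{main}, and the proof does not cover odd composite orders.

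\section{Preliminaries}

A \emph{Hadamard matrix} of order $n$ will mean an $n\times n$ complex matrix $H$ with unimodular entries and $HH^*=nI$. A matrix is \emph{totally nonsingular} if none of its minors vanishes. A singular square submatrix of $H$ amounts to a non-zero $x$ supported on $r$ coordinates such that $Hx$ has at least $r$ zeros. Hence total nonsingularity is equivalent to \eqref{UP}, and it implies optimality.

Throughout, $n=2m$ with $m$ large, $G=\mathbb Z/m\mathbb Z$ and $\omega=e^{2\pi i/m}$. A \emph{general} point is one outside some proper algebraic or analytic subset. For $x\in\C^G$ let $\Circ(x)=(x_{i-j})_{i,j\in G}$. If $x$ has no zero coordinate, put
\[
x^\dagger_k=\frac1{x_{-k}},\qquad \rho_k(x)=\sum_{j\in G}\frac{x_{j+k}}{x_j},\qquad \rho(x)=(\rho_k(x))_{k\neq0}\in\C^{m-1}.
\]
The product $\Circ(x)\Circ(x^\dagger)$ is the circulant with entries $\rho_k(x)$, and $\Circ(x^\dagger)=\Circ(x)^*$ when $x$ is unimodular. The following array is classical; Sz\"oll\H{o}si \cite{Sz} used circulant blocks in this way to obtain a continuous family of order $6$.

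\begin{construction}\label{con}
For $a,b\in(\C^*)^G$ let
\[
H(a,b)=\begin{pmatrix}\Circ(a)&\Circ(b)\\-\Circ(b^\dagger)&\Circ(a^\dagger)\end{pmatrix}.
\]
If $a$ and $b$ are unimodular and $\rho(a)+\rho(b)=0$, then $H(a,b)$ is a Hadamard matrix of order $n$.
\end{construction}

The map $\rho$ is invariant under scaling, cyclic shifts and $x\mapsto x^\dagger$. Scaling $a$ or $b$ only scales rows and columns of $H(a,b)$. We therefore work on the torus $\T=(\C^*)^G/\C^*$, of dimension $m-1$. Call $x\in\T$ \emph{regular} if $d\rho$ is invertible at $x$, and let
\[
\X=\{(a,b)\in\T^2: a\text{ and }b\text{ are regular and }\rho(a)+\rho(b)=0\}.
\]
This variety is smooth, and $(a,b)\mapsto\rho(a)$ is a local biholomorphism from $\X$ to $\C^{m-1}$.

For $i,j\neq0$ put $s_{ij}(x)=x_0x_{i+j}/(x_ix_j)$. With the normalisation $x_0=1$ we have
\begin{equation}\label{rhos}
\rho_j(x)=x_j\Bigl(1+\sum_{i\neq0}s_{ij}(x)\Bigr).
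\end{equation}
So $\Jac=\det(x_j^{-1}x_i\,\partial\rho_j/\partial x_i)_{i,j\neq0}$ is a polynomial in the $s_{ij}$ with constant term $1$, and $x$ is regular exactly when $\Jac(x)\neq0$. For $c\in(\C^*)^{m-1}$ set $c_0=1$ and $s(c)=\max|s_{ij}(c)|$.

\begin{lemma}\label{section}
For every $m\geq2$ there are $\kappa>0$ and a holomorphic map $\sigma$ from $\{c:s(c)<\kappa\}$ to the regular points of $\T$ such that $\rho(\sigma(c))=c$, $\sigma(c)_0=1$ and $\sigma(c)_j=c_j(1+O(s(c)))$. In particular, $\rho$ is dominant.
\end{lemma}

\begin{proof}
Put $x_j=c_jy_j$ with $y_0=1$. By \eqref{rhos} we must solve $y_j+\sum_{i\neq0}s_{ij}(c)y_{i+j}/y_i=1$ for $j\neq0$. Apply the implicit function theorem at $y=\one$, treating the $s_{ij}(c)$ as small parameters. The solution has $\Jac$ close to $1$.
\end{proof}

\section{Minors of circulant matrices}\label{circSec}

For $P,Q\subseteq G$, the \emph{array} $(P,Q)$ has rows indexed by $P$, columns indexed by $Q$, and entry $i-j$ in cell $(i,j)$. No row or column has a repeated entry. If $|P|=|Q|$, let $d(P,Q;x)=\det(x_{i-j})_{i\in P,j\in Q}$, the empty determinant being $1$. A set $Z\subseteq G$ \emph{supports} the array if this polynomial remains non-zero when we set $x_k=0$ for all $k\notin Z$.

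To \emph{strike} $k$ from an array is to delete every row and column containing $k$. If $k$ occurs $\mu$ times, the coefficient of $x_k^\mu$ in $d(P,Q;x)$ is, up to sign, the determinant of the remaining array. Hence if we strike the elements of $S$ in turn and $M$ supports what remains, then $S\cup M$ supports the original array. A similar greedy argument appears in \cite{Ars}.

We will also need large supporting sets. If the array has order $p$ and $x_k=\sum_{i=0}^{p-1}f_i\omega^{ik}$, then the matrix $(x_{i-j})$ is a diagonal matrix multiplied on each side by a Vandermonde matrix. Thus
\begin{equation}\label{vand}
d(P,Q;x)=C\,f_0f_1\cdots f_{p-1},\qquad C=C(P,Q)\neq0.
\end{equation}
Let $\pi_Z(z)=\prod_{k\in Z}(z-\omega^k)$, and let $\gap(Z)$ be the length of the longest run of zeros among its $|Z|+1$ coefficients. The next lemma is a cyclic analogue of a result of Eisenbud \cite{Eis} which applies to Hankel matrices.

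\begin{lemma}\label{gap}
If $|Z|+\gap(Z)<p$, then $G\setminus Z$ supports every array of order $p$. In particular, this holds if $|Z|\leq p/2$.
\end{lemma}

\begin{proof}
Let $g$ be a general polynomial of degree $p-1-|Z|\geq\gap(Z)$. Then all $p$ coefficients of $f=g\pi_Z$ are non-zero. The vector $x_k=f(\omega^k)$ vanishes on $Z$, and \eqref{vand} applies. For the last claim, $\gap(Z)\leq|Z|-1$ when $Z\neq\emptyset$.
\end{proof}

The following lemma will prevent cancellation in sums of minors.

\begin{lemma}\label{lead}
Fix subsets $F\subseteq F'$, $Q$ and $Z$ of $G$, and a total order on monomials which is compatible with multiplication. Set $x_k=0$ for $k\notin Z$, and consider the polynomials $d(P,Q;x)$ with $F\subseteq P\subseteq F'$ and $|P|=|Q|$. If they are not all zero, the greatest monomial occurring among them occurs for only one set $P$, which we call the \emph{leading set}.
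\end{lemma}

\begin{proof}
Write $d_P=d(P,Q;x)$. Suppose that the greatest monomial occurs in both $d_P$ and $d_{P'}$, and let $e\in P\setminus P'$. By the Pl\"ucker relation
\[
d_Pd_{P'}=\sum_{e'\in P'\setminus P}\pm\, d_{P-e+e'}\,d_{P'-e'+e},
\]
it also occurs in $d_{P-e+e'}$ for some $e'\neq e$, where $P-e+e'$ is $P$ with $e$ replaced by $e'$. But in any monomial of $d_P$ the indices, counted with multiplicity, sum to $\sum_{i\in P}i-\sum_{j\in Q}j$. This forces $e=e'$, a contradiction.
\end{proof}

\section{Unimodular points}\label{realSec}

The chirp $\gamma_j=e^{-\pi ij(j+m)/m}$ satisfies $\gamma_{j+k}/\gamma_j=\gamma_k\omega^{-jk}$, so $\rho(\gamma)=0$ \cite{Chu}. It is regular only when $m$ is squarefree, so in general we must perturb it.

\begin{proposition}\label{real}
The unimodular points of $\X$ are Zariski dense in some irreducible component of $\X$.
\end{proposition}

\begin{proof}
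Let $\Gamma=\{k\in G:k^2=0\}$. This is a subgroup, and $gk=0$ for all $g,k\in\Gamma$. Neither $1$ nor $2$ lies in $\Gamma$. Write $[k]=\omega^k-1$ and put
\[
x_j=\gamma_j\exp\Bigl(t\sum_{g\notin\Gamma}\eta_g\omega^{gj}+\sum_{g\in\Gamma\setminus\{0\}}\eta_g\omega^{gj}\Bigr).
\]
This vector is unimodular if $t$ is real and $\eta$ lies in $U=\{\eta:\eta_{-g}=-\overline{\eta_g}\}$. In that case $\rho(x)$ lies in $V=\{c:c_{-k}=\overline{c_k}\}$. Both $U$ and $V$ are real forms of $\C^{m-1}$. The quantity $\rho_k(x)/(m\gamma_k)$ is the Fourier coefficient of $\omega^{kj}$ in
\begin{equation}\label{fourier}
\exp\Bigl(t\sum_{g\notin\Gamma}[gk]\eta_g\omega^{gj}+\sum_{g\in\Gamma\setminus\{0\}}[gk]\eta_g\omega^{gj}\Bigr).
\end{equation}
It is divisible by $t$ if $k\notin\Gamma$. If $k\in\Gamma\setminus\{0\}$ the second sum vanishes, and it is divisible by $t^2$. Let $\Psi_t(\eta)$ be $\rho(x)$ with these powers of $t$ divided out. It is holomorphic in $(t,\eta)$, and maps $U$ to $V$ for real $t$.

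Let $\eta^0\in U$ have $\eta^0_{\pm1}=\pm1$ and all other coordinates zero, and put $y=\Psi_0(\eta^0)$. Since $\pm2\notin\Gamma$, we have $y_k=0$ for $k\in\Gamma\setminus\{0\}$. We claim that $d\Psi_0$ is invertible at $\eta^0$. Let $\delta$ lie in its kernel and let $g\in\Gamma\setminus\{0\}$. By \eqref{fourier}, the coordinates $g+1$, $g-1$ and $g$ give
\begin{gather*}
[1+2g]\delta_{g+1}+[1+g][g]\delta_g=0,\qquad [1-2g]\delta_{g-1}-[1-g][-g]\delta_g=0,\\
[g][-g](\delta_{g-1}-\delta_{g+1})=0.
\end{gather*}
The elements $1\pm2g$ are units modulo $m$. With $\zeta=\omega^g$ we have
\[
\frac{[1+g][g]}{[1+2g]}+\frac{[1-g][-g]}{[1-2g]}=-\frac{(\omega^2-1)\zeta(\zeta-1)^2}{(\omega\zeta^2-1)(\omega-\zeta^2)}\neq0,
\]
and so $\delta_g=0$. Each coordinate $k\notin\Gamma$ now gives $[k^2]\delta_k=0$. Hence $\delta=0$, as claimed.

For small real $t\neq0$, the implicit function theorem gives $\eta,\eta'\in U$ near $\eta^0$ with $\Psi_t(\eta)=\Psi_{-t}(\eta')=y$. The corresponding vectors $a$ and $b$ are unimodular and regular, with $\rho(a)=ty$ and $\rho(b)=-ty$. So $(a,b)\in\X$. By the real inverse function theorem, every nearby point of $\X$ lying over $V$ is unimodular. A holomorphic function vanishing at all these points vanishes near $(a,b)$, and the result follows.
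\end{proof}

\section{Irreducibility}\label{irrSec}

The variety $\rho(a)=\rho(b)$ is reducible, so any proof that $\X$ is irreducible must use the sign. As in Fried's work on fibre products \cite{Fried}, we compare the branch loci of the two maps, here $\rho$ and $-\rho$. We do not determine these loci. It will be enough to show that $-\rho$ is unbranched along certain hypersurfaces where the inverse $\sigma$ of Lemma \ref{section} branches.

\subsection{Critical values}

For $\xi\in\C^{m-1}$ let $F_\xi(x)=\sum_{k\neq0}\xi_k\rho_k(x)$. By its \emph{gradient} we mean the vector with coordinates
\begin{equation}\label{grad}
x_j\frac{\partial F_\xi}{\partial x_j}=\sum_{i\neq j}\Bigl(\xi_{j-i}\frac{x_j}{x_i}-\xi_{i-j}\frac{x_i}{x_j}\Bigr),\qquad j\in G.
\end{equation}
These coordinates sum to zero. The next lemma is a case of the standard tameness argument for non-degenerate polynomials (cf.\ \cite{Br}).

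\begin{lemma}\label{escape}
Suppose that, along a sequence, $\xi\to\xi^0$, the point $x$ leaves every compact subset of $\T$, and the gradient of $F_\xi$ at $x$ is bounded. Pass to a subsequence along which all $x_i/\max_j|x_j|$ and all $\min_j|x_j|/x_i$ converge, and let $I$ and $I'$ be the sets of $i$ for which the respective limits are non-zero. Then $I$ and $I'$ are disjoint and non-empty, and $(\xi^0_{i-j})_{i\in I,j\in I'}$ has rank less than $\min(|I|,|I'|)$.
\end{lemma}

\begin{proof}
The ratio $\max_j|x_j|/\min_j|x_j|$ tends to infinity, so the sets are disjoint. Divide \eqref{grad} by this ratio and take limits. The coordinates in $I$ give a non-zero right null vector of the submatrix, and those in $I'$ give a non-zero left null vector.
\end{proof}

We say that $\rho$ is \emph{branched} along an irreducible hypersurface $D\subset\C^{m-1}$ if the extension $\C(\T)/\C(\rho)$ is ramified above $D$. Since $\rho$ need not be proper, the ramification may occur at infinity. Call $D$ \emph{curved} if the normal vectors $\xi$ of its tangent hyperplanes $\xi\cdot c=\text{const}$ are Zariski dense in $\C^{m-1}$.

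\begin{lemma}\label{critval}
Suppose that $\rho$ is branched along a curved hypersurface $D$. If $c^0$ is a general point of $D$, with normal $\xi$, then $\xi\cdot c^0$ is a critical value of $F_\xi$ on $\T$.
\end{lemma}

\begin{proof}
Take affine coordinates $z$ along the tangent hyperplane, centred at $c^0$. Locally $D$ is given by $\xi\cdot(c-c^0)=Q(z)$, where $Q(0)=0$ and $Q$ has a critical point at $0$. This critical point is non-degenerate because $D$ is curved. Put $\tau^e=\xi\cdot(c-c^0)-Q(z)$. For a suitable $e$, some branch of $\rho^{-1}$ which is not single-valued has the form
\[
x_0=1,\qquad x_j=\tau^{\nu_j}h_j(\tau,z),
\]
with $\nu_j\in\mathbb Z$ and with $h_j$ holomorphic and non-zero at the origin. On this branch $F_\xi=\xi\cdot c^0+\tau^e+Q(z)$.

Suppose that some $\nu_j\neq0$. For $\tau\neq0$ the variables $(\tau,z)$ are local coordinates on $\T$, and the equation $dF_\xi=\lambda\,d\log x_j$ reads
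\[
e\tau^e=\lambda(\nu_j+\tau\,\partial_\tau\log h_j),\qquad \nabla Q=\lambda\nabla_z\log h_j.
\]
By the implicit function theorem it has a solution $(\lambda,z)$ which tends to $0$ with $\tau$. Then $x$ leaves every compact set while the gradient of $F_\xi$ tends to zero. But $\xi$ is general, so by Lemma \ref{gap} every square submatrix $(\xi_{i-j})$ with disjoint row and column sets is nonsingular. This contradicts Lemma \ref{escape}.

So the branch tends to a point of $\T$. This point is not regular, since the branch is not single-valued. The image of $d\rho$ there contains the tangent hyperplane, by differentiating in $z$, and hence equals it. Thus the point is critical for $F_\xi$.
\end{proof}

\subsection{An asymmetric branch hypersurface}

In this subsection we fix $k\in G$ with $12k\neq0$, and put $l=2k$ and $M=G\setminus\{0,l\}$. We use the chart
\begin{equation}\label{chart}
x_0=\eps,\qquad x_l=1/\eps,\qquad x_j\in\C^*\quad(j\in M),
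\end{equation}
and write $\xi_l=\eps\zeta$. By \eqref{grad}, the critical points of $F_\xi$ are given by
\begin{gather}
\xi_jx_j-\xi_{l-j}/x_j+\eps g_j+\eps^2(\xi_{j-l}x_j-\xi_{-j}/x_j)=0\qquad(j\in M),\label{Ej}\\
\zeta+\sum_{j\in M}\xi_{l-j}/x_j-\eps^2\sum_{j\in M}\xi_{j-l}x_j-\eps^3\xi_{-l}=0,\label{El}
\end{gather}
where $g_j=\sum_{i\in M\setminus\{j\}}(\xi_{j-i}x_j/x_i-\xi_{i-j}x_i/x_j)$. Suppose that $\eps\to0$ along a sequence of critical points, while $\xi\to\xi^0$ and the $x_j$ with $j\in M$ converge in $\C^*$. By \eqref{Ej}, both $\sum_{j\in M}\xi_jx_j$ and $\sum_{j\in M}\xi_{l-j}/x_j$ tend to the same number, of the form $\Sigma=\sum_{j\in M}\pm(\xi^0_j\xi^0_{l-j})^{1/2}$. Then $\zeta\to-\Sigma$ by \eqref{El}, and so
\begin{equation}\label{pole}
\eps F_\xi(x)\to\Sigma,\qquad \xi_lF_\xi(x)\to-\Sigma^2.
\end{equation}
This minus sign is the source of the asymmetry. We first show that all large critical values arise in this way.

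\begin{lemma}\label{poles}
Let $\xi^0$ be general subject to $\xi^0_l=0$. Suppose that, along a sequence, $\xi\to\xi^0$, the point $x$ is critical for $F_\xi$, and $F_\xi(x)\to\infty$. Then, along a subsequence, $\xi_lF_\xi(x)\to-\Sigma^2$ for some choice of the signs in $\Sigma$.
\end{lemma}

\begin{proof}
Lemma \ref{escape} applies. By Lemma \ref{gap} with $Z=\{l\}$, every square submatrix of $(\xi^0_{i-j})_{i\in I,j\in I'}$ of order at least $2$ is nonsingular. So this matrix is a single zero entry, and after a shift $I=\{l\}$ and $I'=\{0\}$.

Use the chart \eqref{chart}, and let $A$ and $B$ be the greatest and least of the $|x_j|$ with $j\in M$. Then $\eps A\to0$ and $\eps/B\to0$. By \eqref{Ej}, $\xi_jx_j-\xi_{l-j}/x_j=O(|\eps|A/B)$, which is both $o(A)$ and $o(1/B)$. Taking $|x_j|=A$ shows that $A$ is bounded, and taking $|x_j|=B$ shows that $1/B$ is bounded. So \eqref{pole} holds along a subsequence.
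\end{proof}

In the chart \eqref{chart} the $s_{ij}$ are polynomials in $\eps$. They vanish at $\eps=0$, apart from $s_{j,l-j}=1/(x_jx_{l-j})$ for $j\in M$. It follows from \eqref{rhos} that
\[
\Jac|_{\eps=0}=\prod_{2j=l}\bigl(1-x_j^{-2}\bigr)\prod_{\substack{\{j,l-j\}\subseteq M\\ 2j\neq l}}\bigl(1-(x_jx_{l-j})^{-2}\bigr).
\]
Call a point with $\eps=0$ and $x_k=1$ \emph{ordinary} if $1-x_k^{-2}$ is the only factor vanishing there. The ordinary points form a connected set on which $\partial\Jac/\partial x_k\neq0$. So near these points, the zeros of $\Jac$ with $\eps\neq0$ all belong to one irreducible component $\Ram$ of the hypersurface $\Jac=0$ in $\T$. At such zeros $d\rho$ has corank one, because $d\Jac\neq0$. Let $D_k$ be the Zariski closure of $\rho(\Ram)$.

\begin{lemma}\label{fold}
Let $\lambda^0\in\C^{m-1}$ have $\lambda^0_k=0$ and no other zero coordinate. For $(y,z)\in\C^{m-1}\times\C$ near $(\lambda^0,0)$ put $\eta=y_kz$, and when $\eta\neq0$ define $x\in\T$ by $x_0=1$ and $x_j=y_j/\eta$. Then
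\[
(y,z)\mapsto(\lambda,\eta),\qquad\lambda=\eta\rho(x),
\]
extends to a holomorphic double cover of a neighbourhood of $(\lambda^0,0)$. It is ramified along a smooth hypersurface, whose general point has $\eta\neq0$ and $x\in\Ram$. Moreover, $D_k$ is a hypersurface.
\end{lemma}

\begin{proof}
With the convention $y_0=\eta$,
\[
\lambda_j=y_j+zy_{j+k}+\eta\sum_{i\neq0,k}y_{i+j}/y_i.
\]
So $\lambda$ is holomorphic and $(\lambda,z)$ are local coordinates. In these coordinates $\eta=z\lambda_k-\lambda^0_lz^2$, up to terms of order three. Hence the map is a double cover, ramified along the smooth hypersurface $\partial\eta/\partial z=0$, on which it is an immersion and $\eta$ is not identically zero. Where $\eta\neq0$ this hypersurface is $\Jac(x)=0$. It therefore corresponds to one component of $\Jac=0$, whose image under $\rho$ is dense in a hypersurface.

To identify the component, substitute $\eps=\beta\gamma$, $x_k=u$ and $x_j=w_j/\beta$ for $j\in M\setminus\{k\}$ in \eqref{chart}, where $w_j=\lambda^0_j/\lambda^0_l$. Then $s_{kk}=u^{-2}$, and every other $s_{ij}$ is a polynomial in $\beta$ and $\gamma$ which is divisible by $\beta$. So $\Jac=1-u^{-2}+O(\beta)$. For $|\gamma|<2$ and small $\beta$, the zeros near $u=1$ form the graph of a holomorphic function $u(\beta,\gamma)$. At $\gamma=0$, $\beta\neq0$, this graph passes through ordinary points. So its part with $\beta\gamma\neq0$, being a connected manifold, lies in $\Ram$. At $\gamma=1$ it gives points with $\eta=\lambda^0_l\beta^2$, $y_k=\lambda^0_lu\beta$, $z=\beta/u$ and $y_j=\lambda^0_j$ for $j\neq k$. These tend to $(\lambda^0,0)$ as $\beta\to0$.
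\end{proof}

\begin{lemma}\label{asym}
The map $\rho$ is not branched along $-D_k$.
\end{lemma}

\begin{proof}
We construct critical points in $\Ram$ to which \eqref{pole} applies. Choose $(x^0_j)_{j\in M}$ general subject to $x^0_j=1$ if $2j=l$, and $x^0_jx^0_{l-j}=-1$ otherwise. Choose $\theta^0_j=\pm1/x^0_j$ for $j\in M\setminus\{k\}$, with opposite signs for $j$ and $l-j$ when these are distinct. Then $\theta^0_jx^0_j=\theta^0_{l-j}/x^0_j$. Put
\[
\xi_k=1,\qquad \xi_j=\alpha\theta_j\quad(j\in M\setminus\{k\}),\qquad \eps=\alpha\mu,\qquad\xi_l=\eps\zeta,
\]
and divide \eqref{Ej} by $\alpha$ for $j\neq k$. At $(\alpha,\mu,\theta)=(0,0,\theta^0)$ the system \eqref{Ej}, \eqref{El} becomes
\[
x_k-1/x_k=0,\qquad \theta^0_jx_j-\theta^0_{l-j}/x_j=0,\qquad \zeta+1/x_k=0,
\]
which has the non-degenerate solution $x=x^0$, $\zeta=-1$. This extends to a holomorphic solution for $(\alpha,\mu,\theta)$ in a small polydisc. For $\alpha\mu\neq0$ we obtain a critical point $x\in\T$ of $F_\xi$, so $\Jac(x)=0$. Also $(\alpha,\mu,\theta)\mapsto\xi$ is then a submersion to the hyperplane $\xi_k=1$.

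We claim that the solution at $(0,\mu,\theta^0)$ is ordinary for small $\mu\neq0$. There $\eps=0$, $x_k=1$ and, for $j\neq k$,
\[
\theta^0_jx_j-\theta^0_{l-j}/x_j+\mu g_j=0,\qquad g_j=x_j/x_{j-k}-x_{j+k}/x_j,
\]
where a term with an index outside $M$ is omitted. If $x_jx_{l-j}=-1$, these equations force $g_j=g_{l-j}$. If $j=k+m/2$ and $x_j=1$, they force $g_j=0$. (Statements involving $m/2$ are to be ignored for odd $m$.) By continuity it suffices to rule out both conclusions at $x^0$. There $g_{k+m/2}=2/x^0_{m/2}\neq0$, and for $2j\neq l$,
\[
g_j-g_{l-j}=2x^0_j/x^0_{j-k}-2x^0_{j+k}/x^0_j,
\]
with the first term omitted if $j\in\{3k,2k+m/2\}$ and the second omitted if $j\in\{-k,m/2\}$. Since $12k\neq0$, at least one term is present. If both are, they do not cancel because $x^0$ is general. This proves the claim.

Hence, on a non-empty open set of parameters, $x\in\Ram$ and $d\rho$ has corank one at $x$. By the identity theorem, $x\in\Ram$ whenever $\alpha\mu\neq0$. On that open set $x$ determines $\xi$, so $x$ sweeps out an open subset of $\Ram$. Since $\xi$ annihilates the image of $d\rho$, for general parameters it is the normal to $D_k$ at the general point $\rho(x)$. In particular $D_k$ is curved, and so is $-D_k$.

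Suppose that $\rho$ is branched along $-D_k$. By Lemma \ref{critval}, for general parameters $-F_\xi(x)$ is also a critical value of $F_\xi$. Let such parameters tend to $(\alpha,0,\theta)$, where $\alpha\neq0$ is small and $\theta$ is general. Then $\xi$ tends to a point $\xi^0$ as in Lemma \ref{poles}. As $\alpha$ is small, every choice of signs gives $\Sigma$ close to $\pm1$. By \eqref{pole}, $F_\xi(x)\to\infty$ and $-\xi_lF_\xi(x)$ tends to a limit close to $1$. By Lemma \ref{poles}, applied to the critical value $-F_\xi(x)$, this limit is close to $-1$. This is a contradiction.
\end{proof}

\subsection{Continuation along lines}

\begin{proposition}\label{irr}
The variety $\X$ is irreducible.
\end{proposition}

\begin{proof}
Let $K=\C(c_j:j\neq0)$. Let $K_\pm$ be $\C(\T)$ regarded as a finite extension of $K$ via $c=\pm\rho$, and embed both in an algebraic closure of $K$. Every component of $\X$ dominates $\C^{m-1}$, so we must show that $K_+\otimes_KK_-$ is a field. It suffices to show that $K_+\cap L=K$, where $L$ is the Galois closure of $K_-$. Let $\varphi\in K_+\cap L$. By Lemma \ref{asym}, $K(\varphi)$ is unramified above $D_k$ for every $k$ outside the subgroup $\Gamma=\{j:12j=0\}$.

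First we restrict to lines. Write $c_\Gamma=(c_j)_{j\in\Gamma\setminus\{0\}}$. We claim that $\C(c_\Gamma)$ is algebraically closed in $K_+$, and may assume that $\Gamma\neq\{0\}$. We have $c_\Gamma=f_1(x')+f_2(x'')$, where $x'$ and $x''$ are the restrictions of $x$ to $\Gamma$ and to its complement. Both $f_1$ and $f_2$ are dominant, by Lemma \ref{section} for the cyclic group $\Gamma$. Suppose that $\psi\in K_+$ is an algebraic function of $c_\Gamma$. For each general $x''$, the function $\psi(\cdot,x'')$ lies in the algebraic closure of $\C(f_1)$ in $\C(x')$, which is a fixed finite extension. So the general translates of the branch divisor of $\psi$ lie in a fixed hypersurface, and this divisor is empty. Affine space has no non-trivial connected cover unramified in codimension one, so $\psi\in\C(c_\Gamma)$, as claimed.

Consequently the minimal polynomial of $\varphi$ over $K$ stays irreducible when $c_\Gamma$ is given a general value. Bertini's theorem \cite[Th\'eor\`eme 6.3]{Jou} says that, for a dominant morphism from an irreducible variety to an affine space, the preimage of a general line is irreducible. So the minimal polynomial stays irreducible on a general line along which $c_\Gamma$ is constant. We will show that it has a rational root on such a line, and hence has degree one.

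Let $\lambda(t)=\lambda'+t\lambda''$, where $\lambda'$ and $\lambda''$ are general subject to $\lambda''_\Gamma=0$. For $k\notin\Gamma$ the function $\lambda_k(t)$ has one zero $t_k$, and these zeros are distinct. Outside small discs around the $t_k$, the modulus $|\lambda_j(t)|$ is comparable to $1$ if $j\in\Gamma$ and to $1+|t|$ otherwise. Since $\Gamma$ is a subgroup, $s(\lambda(t)/\eta)=O(|\eta|)$ uniformly there. So for small $\eta\neq0$ the function
\[
\phi(t)=\varphi\bigl(\sigma(\lambda(t)/\eta)\bigr)
\]
is meromorphic outside the discs.

Now apply Lemma \ref{fold} with $\lambda^0=\lambda(t_k)$. The function $\varphi(x)$ is meromorphic in $(y,z)$. Since $K(\varphi)$ is unramified above $D_k$, it is invariant under the involution of the double cover near a general ramification point, and hence everywhere. So it descends to a meromorphic function of $(\lambda,\eta)$ near $(\lambda^0,0)$. If $t$ lies in a small fixed annulus around $t_k$ and $\eta$ is small, then $\sigma(\lambda(t)/\eta)$ lies in this chart, with $y_j=\lambda_j(t)(1+O(\eta))$ and $z=\eta/y_k$. Thus $\phi$ continues meromorphically across each disc.

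So $\phi$ is algebraic and meromorphic on $\C$, and is therefore rational. One value of $\eta$ works for all nearby general $\lambda'$ and $\lambda''$, so the line $\lambda(t)/\eta$ may be taken to be general. Hence $\varphi\in K$.
\end{proof}

\section{Non-vanishing of the minors}\label{minorSec}

Fix a minor of $H(a,b)$ of order $r$, where $1\leq r\leq m$. Let $R_1,R_2\subseteq G$ index its rows in the upper and lower halves, and let $C_1,C_2\subseteq G$ index its columns in the left and right halves. We show that it does not vanish identically on $\X$.

Replacing $(a,b)$ by $(b,a)$, by $(b^\dagger,a^\dagger)$, or by $((a_{-k})_k,(-1/b_k)_k)$ preserves $\X$. Up to signs of rows and columns, these substitutions respectively exchange the column halves, exchange the row halves, and transpose the matrix. So we may assume that
\begin{equation}\label{sizes}
|R_1|\leq|R_2|,\qquad |C_1|\leq|C_2|\leq|R_2|.
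\end{equation}
Regular points are dense in $\T$. So if the minor vanishes on $\X$, it vanishes whenever $\sigma(-\rho(b))$ is defined and $a$ is a cyclic shift of $\sigma(-\rho(b))^\dagger$.

\subsection{Minors of bounded order}

\begin{proposition}\label{small}
If $m>r^4+2r^2$, the minor does not vanish identically on $\X$.
\end{proposition}

\begin{proof}
The minor involves only the $a_k$ with $k\in A$ and the $b_k$ with $k\in B$, for some sets $A$ and $B$ of size at most $r^2$. Choose $s$ such that $A+s$ and $B$ are disjoint, and choose $j$ outside both. Let $b_j=1/\eps$, keeping the other coordinates of $b$ fixed. As $\eps\to0$ we have $\eps\rho_k(b)\to1/b_{j-k}$. By Lemma \ref{section}, $a=\sigma(-\rho(b))^\dagger$ satisfies $-a_k/\eps\to b_{j+k}$ for $k\neq0$. After scaling and shifting $a$, we have $a_k\to b_{k+s}$ for all $k\in A$. These limits are independent of the $b_k$ with $k\in B$. So it suffices to show that the minor is not identically zero when $a$ and $b$ are unconstrained.

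A minor of order $q\geq1$ of $\Circ(\one+\tau\theta+O(\tau^2))$ is $O(\tau^{q-1})$. By \eqref{vand}, the coefficient of $\tau^{q-1}$ is non-zero for general $\theta$. Let $t=r-|R_1|-|C_1|$, which is non-negative by \eqref{sizes}.

Suppose that $t\geq1$, and take $a^\dagger=\one+\tau\theta$ with $\theta$ general. Expand the minor in products of minors of the four blocks. A minor of order $i$ of $\Circ(a)$ is accompanied by one of order $i+t$ of $\Circ(a^\dagger)$, so only $i=0$ contributes to the coefficient of $\tau^{t-1}$. This coefficient is a linear combination, with non-zero coefficients, of all the products $d(R',C_1;b^\dagger)\,d(R_1,C';b)$ with $R'\subseteq R_2$, $|R'|=|C_1|$, $C'\subseteq C_2$ and $|C'|=|R_1|$. Order the Laurent monomials in $b$ lexicographically. By Lemma \ref{lead} and its transpose, the greatest monomial occurs in only one product. So the coefficient is non-zero.

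If $t=0$, the four index sets have the same size. Take $a=\one$, and let $Y$ and $Y'$ be the relevant submatrices of $\Circ(b)$ and $\Circ(b^\dagger)$. By taking a Schur complement, the minor is
\[
\pm\det Y\det Y'\,\bigl(1+(\one^\top Y^{-1}\one)(\one^\top Y'^{-1}\one)\bigr).
\]
For $b=\one+\tau\theta$ with $\theta$ general, $\one^\top Y^{-1}\one=1-\det(Y-\one\one^\top)/\det Y=1+O(\tau)$, and likewise for $Y'$. So the minor is non-zero for small $\tau\neq0$.
\end{proof}

\subsection{A degeneration}

Call $E\subseteq G$ \emph{admissible} if $|E|=r$ and $E\supseteq R_1\cup C_1$. Such sets exist by \eqref{sizes}. For $u,v\in\C^G$, the Cauchy--Binet formula shows that our minor of the matrix
\begin{equation}\label{limit}
\begin{pmatrix}I\\-\Circ(v)^\top\end{pmatrix}\begin{pmatrix}I&\Circ(u)\end{pmatrix}
\end{equation}
is
\[
\Delta(u,v)=\sum_{E\text{ admissible}}\pm\,d(E\setminus C_1,C_2;u)\,d(E\setminus R_1,R_2;v).
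\]

\begin{lemma}\label{degen}
Suppose that $\Delta(u,v)\neq0$ for some $u$ and $v$ whose supports are disjoint and do not cover $G$. Then the minor does not vanish identically on $\X$.
\end{lemma}

\begin{proof}
Let $y$ lie outside both supports. Take $J$ to be $\supp u$ or $\supp u\cup\{y\}$, so that $\sum_{j\in J}\omega^j\neq0$. Then $J+k\neq J$ for all $k\neq0$. Replace $u$ and $v$ by general vectors with supports $J$ and $G\setminus J$. Then $\Delta(u,v)\neq0$, and $\sum_ju_jv_{j-k}$ is non-zero exactly when $k\neq0$.

Put $b_j=u_j/\eps$ for $j\in J$ and $b_j=1/v_j$ for $j\notin J$. As $\eps\to0$ we have $\eps\rho_k(b)\to\sum_ju_jv_{j-k}$, so $a=\sigma(-\rho(b))^\dagger$ is defined. By Lemma \ref{section}, $\Circ(a)\to I$ and $\eps\Circ(a^\dagger)\to-\Circ(v)^\top\Circ(u)$. Thus $H(a,b)$, with its right half multiplied by $\eps$, tends to \eqref{limit}.
\end{proof}

\subsection{Minors of large order}

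It remains to share the elements of $G$ between $u$ and $v$. If the arrays have many repeated entries, a small set suffices for $u$, and Lemma \ref{gap} deals with $v$. Otherwise their entries behave like independent variables, and we can use Hall's theorem.

\begin{proposition}\label{large}
There is an absolute constant $r_0$ such that, if $r_0\leq r\leq m$, the minor does not vanish identically on $\X$.
\end{proposition}

\begin{proof}
We verify the hypothesis of Lemma \ref{degen}. Let $p=|C_2|$, so that $p\leq|R_2|\leq r\leq2p$ and $p$ is large. A strike is \emph{multiple} if the element struck occurs at least twice in the current array.

\medskip
\noindent\textbf{Case 1.} \emph{For some admissible $E$, multiple strikes reduce $(E\setminus C_1,C_2)$ to an array $\mathcal A$ of order $q\leq p/10$.}

Stop as soon as the order is at most $p/10$. The set $S$ of elements struck has $|S|\leq0.45p+1$. We will find a set $M$ of entries of $\mathcal A$ which supports $\mathcal A$, and an element $y\notin S\cup M$, such that $Z=S\cup M\cup\{y\}$ satisfies
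\begin{equation}\label{goal}
|Z|+\gap(Z)<p.
\end{equation}
This is enough. Take $u$ supported on $S\cup M$ and $v$ supported on $G\setminus Z$. Some factor in $u$ in the sum $\Delta$ is non-zero, and every factor in $v$ is non-zero by Lemma \ref{gap}. So $\Delta\neq0$ by Lemma \ref{lead}.

If $q\leq3$ we can take $|M|\leq3$, and then $|Z|\leq p/2$. So suppose that $q\geq4$. Fix $y\notin S$ and put $S'=S\cup\{y\}$. Let $\mathcal M$ be the family of sets of at most $q$ entries of $\mathcal A$ which support $\mathcal A$ and omit $y$. For every $k$, the set $G\setminus\{y,k\}$ supports $\mathcal A$ by Lemma \ref{gap}, and the variables of a surviving monomial give a member of $\mathcal M$ omitting $k$. So the polynomials $\pi_M$ with $M\in\mathcal M$ have no common root. Two linear combinations of them are then coprime, and
\begin{equation}\label{bezout}
1=\sum_{M\in\mathcal M}h_M\pi_M\qquad\text{with }\deg h_M\leq q.
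\end{equation}

Suppose that \eqref{goal} fails for every $M\in\mathcal M$. Then $\pi_{S'}\pi_M$, which has degree $e=|S'|+|M|\leq0.55p+2$, has a run of zero coefficients in positions $[\alpha,\beta]\subseteq[1,e-1]$, of length at least $p-e$. Hence $\alpha\leq2e-p\leq0.1p+4$ and $\beta\geq p-e\geq0.45p-2$. Multiplying \eqref{bezout} by $\pi_{S'}$, we see that the coefficients of $\pi_{S'}$ vanish in positions $[0.2p+4,\,0.45p-2]$. Here and below, coefficients outside $[0,|S'|]$ are read as zero.

Fix one $M$. In positions $[\alpha-|M|,\beta]$ the coefficients of $\pi_{S'}$ satisfy the linear recurrence given by $\pi_M$, which can be run in both directions. They include more than $|M|$ consecutive zeros, so they all vanish. This interval meets $[0,|S'|]$ and has length at least $p-|S'|>|S'|$, so it contains $0$ or $|S'|$. The coefficients in those two positions are non-zero, a contradiction.

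\medskip
\noindent\textbf{Case 2.} \emph{For every admissible $E$, every sequence of multiple strikes leaves $(E\setminus C_1,C_2)$ with order greater than $p/10$.}

A maximal such sequence ends in an array with distinct entries, so $m>p^2/100$. We choose the support $Z$ of $v$ in two steps, and then the support of $u$.

\emph{Step 1: confining the leading set.} In the rectangular array $(G\setminus R_1,R_2)$, call the rows outside $C_1$ \emph{optional}. A term of any $d(E\setminus R_1,R_2;v)$ uses all the other rows and exactly $r-|R_1\cup C_1|$ optional rows. Set a counter $t$ to this number. While $t>0$, choose an element which occurs most often in the remaining optional rows. If it occurs there more than $t$ times, first delete all optional rows except $t$ which contain it. Then strike it, and reduce $t$ by the number of optional rows struck. When $t=0$, delete any remaining optional rows. This leaves a square array $\mathcal A$. Let $k_1,\ldots,k_s$ be the elements struck, and let $\mu_i$ be the number of columns removed by the $i$th strike.

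Before each strike there are $m-r+t$ optional rows and at least $t$ columns. So $t$ falls by at least $t(m-r+t)/m\geq t^2/r$, and $1/t$ rises by at least $1/r$. After $\lceil\sqrt r\,\rceil$ strikes we have $t\leq\sqrt r$, so $s\leq2\sqrt r+1$. Therefore
\[
E^*=R_1\cup C_1\cup(R_2+\{k_1,\ldots,k_s\})
\]
has size $O(p^{3/2})$.

Order the monomials in $v$ lexicographically, beginning with $v_{k_1},\ldots,v_{k_s}$. A term whose first $i-1$ exponents are $\mu_1,\ldots,\mu_{i-1}$ must use all the occurrences struck so far, so its next exponent is at most $\mu_i$. If its first $s$ exponents are $\mu_1,\ldots,\mu_s$, then in each of its optional rows it uses one of the $k_i$, and so $E\subseteq E^*$. Suppose that $Z$ contains the $k_i$ and supports $\mathcal A$. Then a monomial with these exponents does survive, for the set $E$ given by the optional rows that were struck. So the leading set of Lemma \ref{lead} is $E\setminus R_1$ for an admissible $E\subseteq E^*$.

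\emph{Step 2: spreading the support of $v$.} Let $\mathcal L$ consist of the sets $e-C_2$ for $e\in E^*$ and $E^*-c$ for $c\in C_2$. These are $O(p^{3/2})$ sets of size $O(p^{3/2})$. While the current array, initially $\mathcal A$, has order greater than $p/100$, proceed as follows. If it has fewer than $p^{7/4}$ distinct entries, strike a most frequent one. Otherwise strike one of its distinct entries uniformly at random. Finish with at most $p/100$ arbitrary strikes. Let $Z$ consist of the $k_i$ and all the elements struck here. Then $Z$ supports $\mathcal A$ and $|Z|\leq2p$.

A strike of the first kind removes at least $p^{1/4}/10^4$ rows, so there are $O(p^{3/4})$ of them. Given the past, a random strike lies in a fixed member of $\mathcal L$ with probability $O(p^{-1/4})$. The probability that at least $h=\lceil p/100\rceil$ of them do so is at most $\binom{2p}{h}O(p^{-1/4})^h=O(p^{-1/4})^h$. By the union bound, there is an outcome in which $Z$ meets every member of $\mathcal L$ in at most $p/50+O(p^{3/4})\leq p/20$ elements.

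\emph{Step 3: the support of $u$.} Let $E\subseteq E^*$ give the leading set for $Z$. Each row and column of $(E\setminus C_1,C_2)$ has at most $p/20$ entries in $Z$. Make multiple strikes of elements outside $Z$ for as long as possible. The remaining array has order greater than $p/10$, and its entries outside $Z$ are distinct. They fill more than half of each row and column, so by Hall's theorem they contain a transversal. The monomial of this transversal arises only once in the determinant. Hence $(E\setminus C_1,C_2)$ is supported by a set $Z'$ disjoint from $Z$, with $|Z'|\leq p$.

By Lemma \ref{lead}, $\Delta(u,v)\neq0$ for general $u$ supported on $Z'$ and $v$ supported on $Z$. Finally $|Z\cup Z'|\leq3p<m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is a constant $n_0$ such that, for every even $n\geq n_0$, there exists a totally nonsingular complex Hadamard matrix of order $n$.
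\end{theorem}

\begin{proof}
Let $m=n/2$ be large. By Propositions \ref{small} and \ref{large}, no minor of $H(a,b)$ of order at most $m$ vanishes identically on $\X$. By Proposition \ref{irr}, neither does the product of these minors. By Proposition \ref{real}, the product is non-zero at some unimodular point, where $H=H(a,b)$ is a Hadamard matrix. Since $H^{-1}=H^*/n$, Jacobi's identity shows that a minor of $H$ vanishes only if the complementary minor does. So the minors of order greater than $m$ are also non-zero.
\end{proof}

\begin{remark}
Points with algebraic coordinates are dense in the space $V$ of Proposition \ref{real}. So the entries of $H$ may be taken to be algebraic numbers.
\end{remark}

\section{Applications to compressed sensing}\label{sparkSec}

The \emph{spark} of a matrix is the least number of linearly dependent columns. The next statement is immediate from Theorem \ref{main}; for (iii) see \cite[Lemma 4]{DB1}.

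\begin{corollary}
For every even $n\geq n_0$ there is a Hadamard matrix $H$ of order $n$ such that
\begin{itemize}
\item[(i)] for $2k\leq n$, every $k$-sparse vector $x$ is determined by any $2k$ coordinates of $Hx$;
\item[(ii)] the union of orthonormal bases $[\,I\ \ n^{-1/2}H\,]$ has both the least possible coherence $n^{-1/2}$ and the greatest possible spark $n+1$; and
\item[(iii)] these two bases are mutually unbiased and completely incompatible.
\end{itemize}
\end{corollary}

We return to the setting of \cite{BCHO}. Take a design in which any two points lie in exactly one block, and let $r_x$ be the number of blocks containing the point $x$. For each $x$ choose a Hadamard matrix $H_x$ of order $r_x$, with rows indexed by these blocks. Pad each $r_x^{-1/2}H_x$ with zero rows for the other blocks, and place the results side by side to form a matrix $\Phi$. It is shown in \cite[Section 3]{BCHO} that the spark of $\Phi$ is at most $r_1+r_2$, the sum of the two least $r_x$. It is also noted there that equality can be reached when every $r_x$ is prime, whereas real Hadamard matrices of a common order $r$ give at most $3r/2$.

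\begin{theorem}
Suppose that each $r_x$ is either a prime at least $5$ or an even number at least $n_0$. Then the matrices $H_x$ can be chosen so that $\Phi$ has spark $r_1+r_2$.
\end{theorem}

\begin{proof}
Take each $H_x$ totally nonsingular, and multiply its row $B$ by a parameter $\theta_{x,B}\in\C^*$. Suppose that $\Phi w=0$, where $w\neq0$ has $s<r_1+r_2$ non-zero coordinates. Let these belong to $t$ points, with $s_x$ of them in the part $w_x$ belonging to $x$. Call a block \emph{active at $x$} if it indexes a non-zero coordinate of $H_xw_x$. This does not depend on $\theta$. By \eqref{UP}, at least $r_x+1-s_x$ blocks are active at each of the $t$ points.

Each block active at $x$ must contain another of the $t$ points, so $t\geq2$ and $s_x\geq r_x+2-t$. If $t\leq5$, this gives $s\geq r_1+r_2+(t-2)(5-t)\geq r_1+r_2$. So $t\geq6$, and the three least $s_x$ sum to at most $s/2$. Two points share only one block, so the number of blocks active at one of these three points is at least
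\[
\tfrac32(r_1+r_2)+3-\tfrac s2-3>s.
\]
For fixed $w$, each active block $B$ imposes a non-trivial linear condition on the parameters $\theta_{x,B}$, and different blocks involve different parameters. Up to scaling, the vectors $w$ with a given support form a variety of dimension $s-1$. Hence the $\theta$ for which such a $w$ exists lie in a proper subvariety. Unimodular points are Zariski dense, so we can choose a unimodular $\theta$ outside it.
\end{proof}

In particular, every projective plane of large odd order $q$ gives a matrix of spark $2q+2$.

\end{document}
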